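# ON THE TIME-UNIFORM CONVERGENCE OF PARTICLE FILTERS WITH BOUNDED AND UNBOUNDED IMPORTANCE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded importance weights make a particle filter converge at each fixed time. We show that they can prevent convergence uniformly in time, and that narrow importance distributions, whose weights have infinite variance, can restore it. We study the standard filter with multinomial resampling, for Lipschitz models with nondegenerate additive Gaussian noises, a sub-Gaussian initial state, and data generated by the model. Suppose that a Gaussian importance distribution has a contracting observer as its mean, and that its covariance is of the order of a sufficiently small constant $c$. Then, with $N$ particles, every moment of the error is $O(N^{-\beta c})$ uniformly in time, for centered test functions of polynomial growth. Here $\beta>0$ does not depend on $c$. Conversely, for each $r>1$ we construct such a model, with a stable linear signal, in which time-uniform convergence fails for *every* importance distribution whose weights have $r$th moments bounded uniformly in time, data and $N$.

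***Index Terms*—** Particle filter; time-uniform convergence; importance distribution; unbounded weights; detectability

## 1. INTRODUCTION

Particle filters [1, 2] approximate the conditional law $\pi_t$ of $X_t$ given $Y_{1:t}$ in state space models such as

$$X_t=a(X_{t-1})+Q^{1/2}W_t,\qquad Y_t=h(X_t)+R^{1/2}V_t. \tag{1}$$

Here $X_t\in\mathbb R^n$, the matrices $Q,R$ are positive definite, and $W_t,V_t$ are standard Gaussian vectors, independent of each other, over time, and of $X_0\sim\pi_0$. Write $(\pi,\phi)=\int\phi\,d\pi$, and let $\pi_t^N$ be the empirical measure of $N$ particles. A filter that runs indefinitely should satisfy

$$\lim_{N\to\infty}\ \sup_{t\ge0}\ \mathbb E\,\big|(\pi^N_t,\phi)-(\pi_t,\phi)\big|=0, \tag{2}$$

where the expectation is over both the data and the particles.

For fixed $t$, $L^p$ convergence is known when the importance weights are bounded [3, 4, 5] or have bounded second or fourth moments [6]. Mbalawata and Särkkä [5] also scaled the variance of a Gaussian importance distribution by $c<1$, which makes the weights unbounded. Their experiments suggested that boundedness is often needed in practice.

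Time-uniform convergence is classical under strong mixing [7]. For non-ergodic signals it has been obtained by truncation, when the observations are sufficiently informative [8, 9]. Van Handel [10] proved a time-averaged version for the bootstrap filter and ergodic signals, assuming a tightness property that he left open in general. Asymptotic variances are controlled in [11, 12]. Time-uniform $L^p$ bounds under Lyapunov conditions, for stable sampling kernels and non-random potentials, are given in [13] and, at the Monte Carlo rate, in [14]. Unstable kernels are allowed in [15], but the bound there grows with the horizon. Divergence of a particular sampler with unstable dynamics is shown in [13].

In this paper we ask which importance distributions give (2). For Lipschitz models the answer reverses the fixed-time advice.

Theorem 3.1 shows that a Gaussian importance distribution centered at a contracting observer gives (2) at a polynomial rate, once its covariance is scaled by a small enough constant. The algorithm is unmodified, and the importance distribution does not depend on $N$. The signal may be unstable and only partially observed.

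Theorem 4.1 gives a model in the same class for which no importance distribution with uniformly bounded weights satisfies (2), even if it depends on $N$, on all past data, and on all past particles. The same holds under a uniform bound on any prescribed moment of order $r>1$.

## 2. PARTICLE FILTERING

Let $f(x_t\mid x_{t-1})$ be the transition density of (1). Dropping an irrelevant constant, let $g(y\mid x)=\exp(-|R^{-1/2}(y-h(x))|^2/2)\le1$.

**Algorithm 2.1** (Standard particle filter).

1. *Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $t=1$.*
2. *Draw $\tilde x_t^i\sim q_t^i$ independently. The density $q_t^i$ is positive, and may depend on $N$, on $Y_{1:t}$ and on all earlier particles.*
3. *Compute the weights*
$$\rho_t^i=\frac{g(Y_t\mid\tilde x_t^i)\,f(\tilde x_t^i\mid x_{t-1}^i)}{q_t^i(\tilde x_t^i)}. \tag{3}$$
4. *Draw $x_t^1,\dots,x_t^N$ independently from $\sum_i\rho_t^i\delta_{\tilde x_t^i}/\sum_i\rho_t^i$, and set $\pi_t^N=N^{-1}\sum_i\delta_{x_t^i}$.*
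5. *Increase $t$ by one and return to step 2.*

We do not use the threshold step of [4, 5]. We say that the weights have *uniformly bounded $r$th moments* if, almost surely,

$$\int\left(\frac{g(Y_t\mid x)f(x\mid x^i_{t-1})}{q_t^i(x)}\right)^r q_t^i(x)\,dx\le C_\rho\quad\text{for all } i,t,N. \tag{4}$$

Weights bounded by a constant satisfy (4) for every $r>1$.

**Path measures.** Let $\mathcal G_t$ be generated by $X_{0:t}$, $Y_{1:t}$ and the particle variables up to time $t$. Let $\mathcal F_t$ contain, in addition, the whole future of $(X,Y)$. For a finite measure $\nu$ on states at time $u$, or on paths ending at time $u$, define

$$\Lambda^\nu_{u,t}=\nu\otimes\prod_{k=u+1}^t f(x_k\mid x_{k-1})\,g(Y_k\mid x_k)\,dx_k. \tag{5}$$

Its normalization is denoted by $\Pi^\nu_{u,t}$. Test functions $\phi$ act on the last state of a path. The *energy* of step $k$ of a path is

$$e_k=|Q^{-1/2}(x_k-a(x_{k-1}))|^2+|R^{-1/2}(Y_k-h(x_k))|^2 .$$

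For the true signal it is $e_k^*=|W_k|^2+|V_k|^2$. Since $\int fg\,e^{e_k/4}dx_k\le2^{n/2}$, every probability measure $\nu$ satisfies

$$\Lambda^\nu_{u,t}\Big(\sum_{k=u+1}^te_k\ge v\Big)\le2^{n(t-u)/2}e^{-v/4}. \tag{6}$$

Given a starting time $s$, put $Z_t=\prod_{k=s+1}^t(N^{-1}\sum_i\rho_k^i)$. Let $\Gamma_t$ be $Z_t$ times the empirical measure of the ancestral lines, over $[s,t]$, of the particles $x_t^i$.

**Lemma 2.2.** *Let $s\le u\le t$. Let $F$ be an $\mathcal F_u$-measurable function of $x_{s:t}$ with $|F|\le1$, and put $\Delta_u(F)=(\Gamma_t-\Lambda^{\Gamma_u}_{u,t},F)$.*

1. *We have $\mathbb E[\Delta_u(F)\mid\mathcal F_u]=0$.*
2. *If (4) holds with $1<r\le2$, then $\mathbb E[|\Delta_u(F)|\mid\mathcal F_u]\le C(t-u)Z_uN^{1/r-1}$, where $C$ depends only on $r$ and $C_\rho$.*
3. *Suppose that $q_k^i=q(\cdot\mid x^i_{k-1},Y_k)$, so that the weight is a function $\rho_k$ of the path. If $b\ge1$ and $F$ vanishes whenever $\max_{u<k\le t}\rho_k>b$, then $\mathbb E[|\Delta_u(F)|\mid\mathcal F_u]\le2(t-u)Z_u\sqrt{b/N}$.*

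*Proof.* Let $F_k$ be the integral of $F$ over $x_{k+1:t}$ against the kernels in (5). Then $|F_k|\le1$, and $\Delta_u(F)$ is the sum over $u<k\le t$ of $(\Gamma_k,F_k)-(\Gamma_{k-1},F_{k-1})$.

Each difference consists of two conditionally centered errors. The sampling error is $Z_{k-1}$ times the centered average of the conditionally independent variables $\rho_k^iF_k$. The resampling error is $Z_k$ times a centered average with variance at most $1/N$. This proves part 1.

The weights have conditional mean at most one, so $\mathbb E[Z_k\mid\mathcal F_u]\le Z_u$. Part 2 follows from the inequality $\mathbb E|\sum\zeta_i|^r\le2\sum\mathbb E|\zeta_i|^r$ for independent centered variables and $1\le r\le2$ [16]. In part 3, each $\rho_k^iF_k$ has conditional second moment at most $b$. □

## 3. CONVERGENCE WITH NARROW IMPORTANCE DISTRIBUTIONS

In this section we use the importance distribution

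$$q(x_t\mid x_{t-1},y_t)=\mathcal N\big(x_t\mid m(x_{t-1},y_t),\ c\,P(x_{t-1},y_t)\big),$$

under the following conditions.

- H0: The functions $a$ and $h$ are Lipschitz, and $\mathbb E\,e^{|X_0|^2/C}<\infty$ for some $C>0$.
- H1: The mean $m$ is a contracting observer. That is, for some norm $\|\cdot\|$, some $\lambda\in(0,1)$ and some $C$,
$$\|m(x,y)-a(x')\|\le\lambda\|x-x'\|+C\big(1+|y-h(a(x'))|\big)\quad\text{for all }x,x',y.$$
- H2: The eigenvalues of the covariance matrices $P(x,y)$ lie in a fixed compact subset of $(0,\infty)$.

Let $\omega>0$ be any number for which, with some $C$ and for all $x$ and $v\ge0$,

$$\mathbb P\big(|P(x,Y_1)^{-1/2}(X_1-m(x,Y_1))|^2>2v\ \big|\ X_0=x\big)\le Ce^{-\omega v}. \tag{7}$$

Such a number exists by (9) below. Let $\bar x_t$ be the mean of $\pi_t$.

**Theorem 3.1.** *Suppose that H0, H1 and H2 hold, and let $0<\beta<\omega$. There is $c_0>0$ such that the following statements hold for each $c\in(0,c_0]$.*

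1. *The weights have infinite conditional variance, but they satisfy (4) for some $r>1$ depending on $c$.*
2. *For all $p\ge1$ and $\alpha\ge0$ there is a constant $C$, independent of $N$, $t$ and $\phi$, such that*
$$\mathbb E\big[|(\pi^N_t,\phi)-(\pi_t,\phi)|^p\big]\le CN^{-\beta c} \tag{8}$$
*whenever $|\phi(x)|\le(1+|x-\bar x_t|)^\alpha$. The function $\phi$ may depend on $Y_{1:t}$.*

A narrow importance distribution keeps all particles within $O(\sqrt{c\log N})$ of the signal. From that distance, the ancestral lines that return to the signal carry enough weight to survive resampling. We split the lines according to their return time. The idea of confining particles near a data-based estimate appears, as explicit truncation, in [8, 9].

Below, $C$ and $\kappa$ are positive constants that may change from line to line. They do not depend on $c\le1$, $N$ or $t$. We call $\zeta$ sub-Gaussian if $\mathbb E\,e^{\zeta^2/C}\le2$ for such a constant. By the triangle inequality for the corresponding Orlicz norm, geometrically weighted sums of sub-Gaussian variables are sub-Gaussian.

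By H0 and H1, every path and every point $z$ satisfy

$$\|m(z,Y_k)-x_k\|\le\lambda\|z-x_{k-1}\|+C(1+\sqrt{e_k}). \tag{9}$$

Apply this with $z=x_{k-1}$ to two paths $x,x'$. Their distance $d_k=\|x_k-x'_k\|$ obeys

$$d_k\le\lambda d_{k-1}+C\big(1+\sqrt{e_k}+\sqrt{e'_k}\big), \tag{10}$$

and Young's convolution inequality gives

$$\sum_{k=u}^td_k^2\le C\Big(d_u^2+\sum_{k=u+1}^t(1+e_k+e_k')\Big). \tag{11}$$

Let $X'_{0:t}$ be a conditionally independent draw from the posterior of $X_{0:t}$ given $Y_{1:t}$. It has the same joint law with $Y_{1:t}$ as the signal. Hence, by (10), $|X'_u-X_u|$ is sub-Gaussian for all $u\le t$. By Jensen's inequality, so is $|X_t-\bar x_t|$. Finally, fix $C_0$ such that $\mathbb P(e_1^*+\dots+e_j^*>C_0j)\le e^{-j}$ for all $j$.

The next lemma concerns the exact filter. Its second part uses the product-space coupling of [17, 18].

**Lemma 3.2.** *Let $\nu$ be a $\mathcal G_u$-measurable probability measure supported within a deterministic distance $D$ of $X_u$, and let $t>u$.*

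1. *Let $B$ be a set of values of $(x_{u:t},y_{u+1:t})$ whose probability under (1) is at most $\varepsilon$, from every starting state. Then $\mathbb E\,\Pi^\nu_{u,t}(B)\le e^{C_\theta D^2}\varepsilon^\theta$ for each $\theta\in(0,1)$.*
2. *For any possibly random $\phi$ with $|\phi|\le1$,*
$$\mathbb E\,|(\Pi^\nu_{u,t},\phi)-(\pi_t,\phi)|\le Ce^{CD^2-\kappa(t-u)}.$$

*Proof.* Condition on $\mathcal G_u$. Let $p_x$ be the density of $Y_{u+1:t}$ when the signal starts from $x$, and let $p_\nu=\int p_x\,\nu(dx)$. Put $\theta'=1/(1-\theta)$. By convexity, and by data processing from the Gaussian law of $X_{u+1}$,

$$\int p_{X_u}^{\theta'}p_\nu^{1-\theta'}\le\sup_{|x-X_u|\le D}\exp\Big(\tfrac12\theta'(\theta'-1)\,|Q^{-1/2}(a(x)-a(X_u))|^2\Big)\le e^{C_\theta D^2}.$$

Under $p_\nu$, the posterior probability $\Pi^\nu_{u,t}(B)$ lies in $[0,1]$ and has mean at most $\varepsilon$. Hölder's inequality proves part 1.

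For part 2, the difference to be bounded is the integral of $\phi(x_t)-\phi(x_t')$ against $\Pi^\nu_{u,t}\otimes\Pi^{\pi_u}_{u,t}$. The second factor is the law of $X'_{u:t}$ given $Y_{1:t}$. Define

$$\epsilon_k=\min\left\{1,\frac{f(x'_k\mid x_{k-1})f(x_k\mid x'_{k-1})}{f(x_k\mid x_{k-1})f(x'_k\mid x'_{k-1})}\right\}\ge e^{-C(d_{k-1}^2+d_k^2)}.$$

The inequality holds because the logarithm of the ratio is $-\langle x_k-x_k',Q^{-1}(a(x_{k-1})-a(x'_{k-1}))\rangle$.

The product of two copies of the kernel $fg$ maps antisymmetric functions to antisymmetric functions. After multiplication by $\epsilon_k$, its density is symmetric in $(x_k,x_k')$, so it annihilates antisymmetric functions. Working backwards from $t$, we may therefore insert the factor $\prod_k(1-\epsilon_k)$ without changing the integral. Thus the difference is at most twice the integral of $\exp(-\sum_k\epsilon_k)$.

Put $j=t-u$. We may assume $D^2\le j$, since the claim is otherwise trivial. Suppose that

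$$|x'_u-X_u|^2\le j,\qquad\sum_k e_k\le C_0j,\qquad\sum_k e'_k\le C_0j.$$

Then (11) gives $\sum d_k^2\le Cj$, and Jensen's inequality gives $\sum\epsilon_k\ge\kappa j$. The three conditions fail with expected probabilities at most $Ce^{-\kappa j}$, $e^{CD^2-j/2}$ (by part 1), and $e^{-j}$, respectively. □

*Proof of Theorem 3.1.* Write a step as $x_k=m+\sqrt c\,P^{1/2}\xi_k$, so that $\xi_k$ is standard Gaussian under $q$. Its weight is

$$\rho_k=(c^n\det P/\det Q)^{1/2}\exp\big((|\xi_k|^2-e_k)/2\big). \tag{12}$$

For fixed $x_{k-1}$ and $Y_k$, the energy $e_k$ grows at most like $C|x_k|^2$, whereas $|\xi_k|^2$ grows at least like $\kappa|x_k|^2/c$. Hence $\int\rho_k^2q=\infty$ for small $c$. On the other hand, (9) gives $c|\xi_k|^2\le C(1+e_k)$. So $\int\rho_k^rq=\int fg\,\rho_k^{r-1}$ is uniformly bounded when $r-1\le\kappa c$. This proves part 1.

For part 2, first let $|\phi|\le1$ and $p=1$. Choose $\eta\in(0,1)$ with $(1-\eta)^2\omega>\beta$. For a large constant $K_0$, to be chosen independently of $c$, put

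$$L=\lceil K_0c\log N\rceil,\qquad D=(\log N)^{1/4},\qquad b=N^{1-\eta}.$$

Take $s=t-2L$ if $t\ge3L$, and $s=0$ otherwise. Let $B_u$ be the set of paths with $\max_{u<k\le t}\rho_k>b$. Throughout, $N$ exceeds a bound that may depend on $c$ and $K_0$ but not on $t$.

*Step 1: confinement.* Let $D_k=\max_i\|x_k^i-X_k\|$. Applying (9) to the signal gives

$$D_k\le\lambda D_{k-1}+C\big(1+\sqrt{e_k^*}+\sqrt c\max_i|\xi_k^i|\big).$$

By a union bound, both $\max_i|\xi_k^i|$ and $D_0$ are at most $C\sqrt{\log N}$ plus a sub-Gaussian variable. Therefore

$$D_k\le C_1(\sqrt c+\lambda^k)\sqrt{\log N}+\zeta_k,\qquad\zeta_k\text{ sub-Gaussian}. \tag{13}$$

Let $\Omega\in\mathcal F_s$ be the event that $\sum_{k=s+1}^te_k^*\le3C_0L$ and that $\|x_s^i-X_s\|^2\le L$ holds for all $i$ (if $s>0$), or for at least half of the $i$ (if $s=0$). If $K_0\ge16C_1^2$, then $\mathbb P(\Omega^c)\le Ce^{-\kappa L}$. For $s>0$ this follows from (13) and $s\ge L$. For $s=0$ it follows from H0 and Markov's inequality.

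*Step 2: the total mass.* Work on $\Omega$. Start a path at a particle with $\|x_s^i-X_s\|^2\le L$, and generate it from $q$, keeping only the outcomes with $|\xi_k|\le1$ for all $k$. These outcomes have probability at least $\kappa^{3L}$. By (12), they lie outside $B_s$.

For such a path, (9) shows that $d_k=\|x_k-X_k\|$ obeys $d_k\le\lambda d_{k-1}+C(1+\sqrt{e_k^*})$. Hence $\sum d_k^2\le CL$. By H0 we have $e_k\le C(e_k^*+d_{k-1}^2+d_k^2)$, so $\sum e_k\le CL$. Multiplying the weights (12), we obtain

$$\Lambda^{\Gamma_s}_{s,t}(B_s^c)\ge\tfrac12(\kappa c^n)^{2L}\ge2N^{-\eta/8},$$

provided that $c$ is so small that $2K_0c\log(1/(\kappa c^n))<\eta/8$. Lemma 2.2(3) and Markov's inequality now give

$$\mathbb P\big(\Omega,\ Z_t<N^{-\eta/8}\big)\le6LN^{-3\eta/8}. \tag{14}$$

*Step 3: return to the signal.* In Steps 3 and 4 assume $t\ge3L$. For a path, let $\tau$ be the first $k\in[s,s+L]$ with $|x_k-X_k|\le D$, and let $\tau=\infty$ if there is none.

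On $\Omega$, consider a path that starts at a particle and has $\tau=\infty$. By (11), applied to this path and the signal, it has $\sum_{k=s+1}^te_k\ge\kappa LD^2-L$. Since $D\to\infty$, (6) and Lemma 2.2(1) give

$$\mathbb E[\Gamma_t(\tau=\infty);\Omega]\le2^{nL}e^{-(\kappa LD^2-L)/4}\le N^{-1}. \tag{15}$$

*Step 4: decomposition by return time.* For $s\le u\le s+L$, let $\nu_u$ be the restriction of $\Gamma_u$ to $\{\tau=u\}$. It is $\mathcal G_u$-measurable, and its endpoints lie within distance $D$ of $X_u$. Put $\Gamma^*=\sum_u\Lambda^{\nu_u}_{u,t}$. Here and below, terms with $\nu_u=0$ are omitted. Then

$$|(\Gamma_t-\Gamma^*,\phi)|\le\Theta(\phi)+\Xi\cdot(\Gamma^*,1),$$

where

$$\Theta(\phi)=\Gamma_t(\tau=\infty)+\sum_u\big|\Delta_u(\phi\,1_{\{\tau=u\}}1_{B_u^c})\big|,\qquad
\Xi=\sum_u\frac{\Gamma_t(\{\tau=u\}\cap B_u)+\Lambda^{\nu_u}_{u,t}(B_u)}{(\Lambda^{\nu_u}_{u,t},1)}.$$

By (15) and Lemma 2.2(3), we have $\mathbb E[\Theta(\phi);\Omega]\le CL^2N^{-\eta/2}$. By Lemma 2.2(1), we have $\mathbb E\,\Xi=2\sum_u\mathbb E\,\Pi^{\nu_u}_{u,t}(B_u)$.

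By (12), the inequality $\rho_k>b$ forces $|P^{-1/2}(x_k-m)|^2>2c\log(b/C)$. Thus, by (7), the set $B_u$ has probability at most $CLb^{-\omega c}$ under the model, from every starting state. Lemma 3.2(1) with $\theta=1-\eta$ yields

$$\mathbb E\,\Xi\le N^{-(1-\eta)^2\omega c+o(1)}.$$

For nonzero finite measures $\Gamma,\Gamma'$ and $|\phi|\le1$,

$$\left|\frac{(\Gamma,\phi)}{(\Gamma,1)}-\frac{(\Gamma',\phi)}{(\Gamma',1)}\right|\le\frac{|(\Gamma-\Gamma',\phi)|+|(\Gamma-\Gamma',1)|}{\max\{(\Gamma,1),(\Gamma',1)\}}.$$

The normalization of $\Gamma^*$ is a convex combination of the measures $\Pi^{\nu_u}_{u,t}$. Consequently,

$$|(\pi_t^N-\pi_t,\phi)|\le\frac{\Theta(\phi)+\Theta(1)}{Z_t}+2\Xi+\sum_u|(\Pi^{\nu_u}_{u,t},\phi)-(\pi_t,\phi)|. \tag{16}$$

This also holds if $\Gamma^*=0$, since the first term then equals 2.

Use (16) on $\Omega\cap\{Z_t\ge N^{-\eta/8}\}$, and bound the error by 2 elsewhere. Since $t-u\ge L$, Lemma 3.2(2) and (14) give

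$$\mathbb E|(\pi_t^N-\pi_t,\phi)|\le N^{o(1)}\big(N^{-3\eta/8}+N^{-(1-\eta)^2\omega c}+N^{-\kappa K_0c}\big). \tag{17}$$

*Step 5: early times.* If $t<3L$, repeat Step 4 with the single term $\Gamma^*=\Lambda^{\pi_0}_{0,t}$, whose normalized endpoint law is $\pi_t$. On $B_0^c$, the mean error is bounded by Lemma 2.2(3) plus an initial sampling error of at most $N^{-1/2}$. For the relative term, conditioning on $(X,Y)$ gives $\mathbb E\,\Xi=2\mathbb P(B_0)\le CLb^{-\omega c}$. Hence (17) holds again.

Now fix $K_0\ge\max\{16C_1^2,\omega/\kappa\}$. Then choose $c_0$ so small that part 1 and Step 2 apply and $\omega c_0\le3\eta/8$. The right side of (17) is $O(N^{-\beta'c})$ for some $\beta'>\beta$.

*Step 6: unbounded functions.* Split $\phi$ according to whether $|x-\bar x_t|\le\log N$. The inner part is bounded by $(1+\log N)^\alpha$. By (17), it contributes $O((\log N)^{\alpha p}N^{-\beta'c})$ to (8).

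Put $U=\max_i|x_t^i-\bar x_t|$ and $U'=|X_t-\bar x_t|$. The outer part contributes at most a constant times

$$\mathbb E[(1+U)^{\alpha p};U>\log N]+\mathbb E[(1+U')^{\alpha p};U'>\log N].$$

This is $O(1/N)$, by (13) and because $U'$ is sub-Gaussian. The same moment bounds cover the finitely many remaining values of $N$. □

## 4. DIVERGENCE WITH BOUNDED WEIGHTS

We now show that the order $r$ in Theorem 3.1 cannot be chosen independently of the model, whatever importance distribution is used.

**Theorem 4.1.** *For every $r>1$ there are a number $\chi>0$ and a model (1) with the following properties. The observation is scalar, $h$ is Lipschitz, $X_0=0$, and $a(x)=Ax$ with $A$ nilpotent.*

1. *Conditions H0, H1 and H2 hold with $m(x,y)=Ax$ and $P=Q$.*
2. *For all $C_\rho$ and $D$ there is a constant $C$ such that every version of Algorithm 2.1 satisfying (4) obeys*
$$\frac1T\sum_{t=1}^T\mathbb E\,\pi_t^N(|x|\le D)\le\frac{C}{\sqrt{\log N}}\quad\text{for all }N\ge2,\ T\ge N^\chi. \tag{18}$$

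*In contrast, $\mathbb E\,\pi_t(|x|\le D)\ge1-2n/D^2$ for all $t$. Hence (2) fails for the indicator of a large ball.*

We may assume $r\le2$. Put $\gamma=4r/(r-1)\ge8$, fix an integer $M\ge10^4\gamma$, and set $n=M^7$ and $\sigma=M^{-9}$. The signal is a noisy shift register:

$$Ax=(0,x^{(1)},\dots,x^{(n-1)}),\qquad Q=\operatorname{diag}(1,\sigma^2,\dots,\sigma^2),\qquad R=1.$$

Define a staircase $\psi$ as follows. It vanishes on $(-\infty,0]$, equals $2^j$ on $[\frac34 2^j,\frac54 2^j]$ for each $j\in\mathbb Z$, and is affine between these intervals. Then $\psi$ is nondecreasing and Lipschitz, and $0\le\psi(z)\le2|z|$. Put

$$d(x)=x^{(1)}-\psi(x^{(2)}),\qquad\mu(x)=\min_{2\le j\le n}|x^{(j)}|,$$

$$h(x)=M\,d(x)+M^3\operatorname{sgn}(d(x))\min\{|d(x)|,\mu(x)\}. \tag{19}$$

The function $h$ is Lipschitz, $h(0)=0$, and $|h|\ge M|d|$. The matrix $A$ contracts the norm $\sum_j2^{-j}|x^{(j)}|$ by the factor $1/2$, which proves part 1. The coordinates of $X_t$ are independent centered Gaussians with variances at most 2. This gives the stated bound for $\pi_t$.

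The sensor has a false track near each point $(2^j,\dots,2^j)$. One outlier can push the particles onto such a track. Once the register has filled, the second term in (19) lets them explain much larger outliers without leaving it. Condition (4) forces the algorithm to keep producing particles on the track, and these particles outweigh all others.

Let $\ell$ be the power of two for which

$$e^{\gamma\ell^2}\le N<e^{4\gamma\ell^2},$$

and put $\ell'=\ell/128$. In this section, constants may depend on $M$ and $C_\rho$, but not on $N$, $t$ or the importance distributions. All estimates are for large $\ell$. Define

$$S_0=\Big\{x:\ |x^{(1)}|\le\tfrac98\ell',\ \ \min_{i\le n-1}|x^{(i)}|\le\ell/M^3\Big\},$$

$$S_j=\Big\{x:\ |x^{(i)}-\ell|\le\big(1+\tfrac{i-1}n\big)\tfrac\ell8\ \text{ for all } i\le j\Big\},\qquad1\le j\le n.$$

**Lemma 4.2.** *Suppose that all particles at time $t-1$ lie in $S$, and consider the following cases:*

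- *(i) $S=S_0$, $S'=S_1$, and $Y_t\in[M\ell,M\ell+1]$;*
- *(ii) $S=S_j$ and $S'=S_{j+1}$ for some $1\le j<n$, and $|Y_t|\le1$;*
- *(iii) $S=S'=S_n$, and $|Y_t|\le M^3\ell/16$.*

*Given $\mathcal F_{t-1}$, the probability that some particle at time $t$ lies outside $S'$ is at most $Ce^{-M^2\ell^2/400}$ in cases (i) and (ii), and at most $Ce^{-1.9M^2\ell^2}$ in case (iii).*

*Proof.* Let $x\in S$ and $x'=Ax+Q^{1/2}w$, with $w$ standard Gaussian. Except with probability $2ne^{-2M^2\ell^2}$, we have $|w^{(i)}|\le2M\ell$ for all $i\ge2$. Assume this. Then $|x'^{(i+1)}-x^{(i)}|\le\ell/(8n)$ for all $i<n$.

In case (i), it follows that $0\le\psi(x'^{(2)})\le\ell'$ and $\mu(x')\le2\ell/M^3$. Hence

$$|h(x')-Mx'^{(1)}|\le M\ell/128+2\ell.$$

In cases (ii) and (iii), the constraints of $S'$ on the coordinates $i\ge2$ hold, and $d(x')=x'^{(1)}-\ell$. In case (iii) we also have $\mu(x')\ge3\ell/4$.

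Thus, in every case,

$$h(x')-Y_t\ge v\ \text{ if }x'^{(1)}\ge\tfrac98\ell,\qquad h(x')-Y_t\le-v\ \text{ if }x'^{(1)}\le\tfrac78\ell,$$

where $v=M\ell/10$ in cases (i) and (ii), and $v=M^3\ell/16$ in case (iii). This has two consequences. First,

$$\int_{(S')^c}fg\,dx'\le2ne^{-2M^2\ell^2}+e^{-v^2/2}. \tag{20}$$

Second, the equation $h(x')=Y_t$ has a root $x'^{(1)}\in[\frac78\ell,\frac98\ell]$. Within distance $1/(M+M^3)$ of this root we have $g\ge e^{-1/2}$. Therefore

$$\int fg\,dx'\ge\kappa e^{-(9\ell/8+1)^2/2}\ge e^{-\ell^2}=:\bar\rho .$$

So the weights are conditionally independent, with means at least $\bar\rho$ and $r$th moments at most $C_\rho$. Use the inequality $e^{-z}\le1-z+z^r$ for $z\ge0$, and take $\theta=(\bar\rho/4C_\rho)^{1/(r-1)}$. This gives $\mathbb E[e^{-\theta\rho_t^i}\mid\mathcal F_{t-1}]\le e^{-3\theta\bar\rho/4}$, and so

$$\mathbb P\Big(\sum_i\rho_t^i<N\bar\rho/2\ \Big|\ \mathcal F_{t-1}\Big)\le e^{-N\theta\bar\rho/4}\le\exp(-\kappa e^{\ell^2}).$$

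The last step uses $N\bar\rho^{\,r/(r-1)}\ge e^{3\gamma\ell^2/4}$.

On the complementary event, the probability of resampling some particle outside $S'$ is at most $(2/\bar\rho)\sum_i\rho_t^i1\{\tilde x_t^i\notin S'\}$. The conditional mean of this quantity is at most $2e^{(4\gamma+1)\ell^2}$ times the right side of (20). Since $M^2\ge400(4\gamma+1)$, the lemma follows. □

The next lemma says that a run of small observations brings an accurate filter into $S_0$. Define the event

$$G_t=\big\{|X_t|\le\sqrt\ell,\ \ \pi_t^N(|x|\le\sqrt\ell)\ge1/\ell\big\}.$$

**Lemma 4.3.** *Let $u=t+n-1$. Suppose that $G_t$ holds and that $|Y_k|\le1$ for $t<k\le u$. Given $\mathcal F_t$, all particles at time $u$ lie in $S_0$ with probability at least $1-Ce^{-\ell^2}$.*

*Proof.* Use the starting time $s=t$. Consider paths that start in $\{|x|\le\sqrt\ell\}$ and whose standardized noises have norm at most one. They satisfy $|h(x_k)|\le C\sqrt\ell$. Hence

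$$(\Lambda^{\Gamma_t}_{t,u},1)\ge\kappa\ell^{-1}e^{-C\ell}\ge2e^{-\ell^2}.$$

Since $N^{1/r-1}\le e^{-4\ell^2}$, Lemma 2.2(2) shows that $Z_u\ge e^{-\ell^2}$, except with probability $Ce^{-3\ell^2}$.

On that event, each ancestral line has $\Gamma_u$-mass at least $e^{-(4\gamma+1)\ell^2}$. By (6) and Lemma 2.2(1), the lines with $\sum e_k\ge25\gamma\ell^2$ have expected total mass at most $Ce^{-6\gamma\ell^2}$. Hence, except with probability $Ce^{-\ell^2}$, every line has $\sum e_k<25\gamma\ell^2$.

Fix such a line. The value $x_k^{(1)}$ is a standardized noise component, so some $k_0\in(t,u]$ satisfies

$$|x^{(1)}_{k_0}|\le5\ell\sqrt{\gamma/(n-1)}\le\ell/(2M^3).$$

By time $u$ this value has moved to a coordinate $i\le n-1$. By the Cauchy–Schwarz inequality it has changed by at most $5\sigma\ell\sqrt{\gamma n}\le\ell/(2M^3)$. This is the second condition in $S_0$.

For the first condition, suppose that $|x^{(1)}_{k-1}|\le\frac98\ell'$. Then $|x_k^{(2)}|\le\frac54\ell'$, so $0\le\psi(x_k^{(2)})\le\ell'$. Consequently,

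$$|x_k^{(1)}|\le\ell'+|h(x_k)|/M\le\ell'+(5\sqrt\gamma\,\ell+1)/M\le\tfrac98\ell'.$$

Induction from $k_0$ completes the proof. □

*Proof of Theorem 4.1(2).* Let $E_t$ be the event that all particles at time $t$ lie in $S_n$. It is disjoint from $G_t$.

*Leaving $S_n$.* By (19),

$$|Y_t|\le M|X_t^{(1)}|+2M|X_t^{(2)}|+M^3\mu(X_t)+|V_t|.$$

If $|Y_t|>M^3\ell/16$, then either one of $|X_t^{(1)}|$, $|X_t^{(2)}|$, $|V_t|$ exceeds $3M\ell$, or $\mu(X_t)>\ell/32$. The probability of this is at most

$$6e^{-9M^2\ell^2/4}+\big(2e^{-\ell^2/4096}\big)^{n-1}\le Ce^{-2M^2\ell^2}.$$

Together with Lemma 4.2(iii), this gives

$$\mathbb P(E_t\setminus E_{t+1})\le e^{-3M^2\ell^2/2}. \tag{21}$$

*Entering $S_n$.* Put $j=2n-1$. Let $J_t$ be the event that $Y_{t+n}\in[M\ell,M\ell+1]$ and that $|Y_k|\le1$ for all other $k\in(t,t+j]$.

With probability at least $\kappa$, we have $|W_k|\le1$ throughout this window. On $G_t$ this implies $|h(X_k)|\le C\sqrt\ell$. Integrating over the measurement noises, we find that on $G_t$

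$$\mathbb P(J_t\mid\mathcal G_t)\ge\kappa e^{-C\ell}e^{-(M\ell+C\sqrt\ell)^2/2}\ge e^{-M^2\ell^2}.$$

On $G_t\cap J_t$, apply Lemma 4.3, then Lemma 4.2(i) once, and then Lemma 4.2(ii) $n-1$ times. This gives $\mathbb P(E_{t+j}\mid\mathcal F_t)\ge1/2$. Hence

$$\mathbb P(G_t\cap E_{t+j})\ge\tfrac12e^{-M^2\ell^2}\,\mathbb P(G_t). \tag{22}$$

*Comparing the two rates.* By (21) and (22),

$$\mathbb P(E_{t+j})\ge\mathbb P(E_t)-je^{-3M^2\ell^2/2}+\tfrac12e^{-M^2\ell^2}\mathbb P(G_t).$$

Sum over $t=1,\dots,T$. The terms involving $E_t$ telescope to at most $j$. Take $\chi=M^2$, so that $T\ge N^\chi\ge e^{3M^2\ell^2/2}$. We obtain

$$\frac1T\sum_{t=1}^T\mathbb P(G_t)\le2je^{M^2\ell^2}\Big(\frac1T+e^{-3M^2\ell^2/2}\Big)\le4je^{-M^2\ell^2/2}.$$

Finally, if $\sqrt\ell\ge D$, then

$$\mathbb E\,\pi_t^N(|x|\le D)\le1/\ell+\mathbb P(|X_t|>\sqrt\ell)+\mathbb P(G_t).$$

Here $\mathbb P(|X_t|>\sqrt\ell)\le2n/\ell$, and $\ell$ is of order $\sqrt{\log N}$. This proves (18) for large $N$. Enlarging $C$ covers the remaining values of $N$. □

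## 5. PRACTICAL IMPLICATIONS

We now apply the two theorems to some common importance distributions.

- The *bootstrap filter* and the *optimal importance distribution* $p(x_t\mid x_{t-1},y_t)$ have weights at most one, so both fail in the model of Theorem 4.1. In particular, the tightness property of [10] can fail for a signal that forgets its initial state in finitely many steps.
- *Defensive mixtures* containing a fixed proportion of either of these also fail there. So do *Student's t-distributions*, and any other choice, whenever they make the weights uniformly bounded.
- *Constant-gain Kalman* means, $m(x,y)=a(x)+K(y-h(a(x)))$, satisfy H1 when $a-K\,h\circ a$ is a contraction in some norm. For a linear model $a(x)=Ax$, $h(x)=Hx$, such a gain exists whenever $(A,H)$ is detectable. Theorem 3.1 therefore covers every detectable linear Gaussian model with $Q,R>0$. It applies to the filtering mean and to moments about $\bar x_t$.
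- A *narrowed bootstrap filter*, $q=\mathcal N(a(x_{t-1}),cQ)$, is covered under H0 whenever $a$ is a contraction, with any $\omega<1$. Its weights satisfy (4) if $c>1-1/r$. In the model of Theorem 4.1, it thus fails for every $c>1-1/r$ and converges uniformly in time for every sufficiently small $c$.

**Example 5.1** (Gaussian random walk). *Take $a(x)=h(x)=x$ in one dimension, with $X_0=0$. As in [5, Example 4.1], use*
$$m=x+\frac{Q}{Q+R}(y-x),\qquad P=\frac{QR}{Q+R}.$$
*Then (7) holds with $\omega=1$. For each $\beta<1$ and all sufficiently small $c$, the bound (8) holds uniformly in time.*

*For $p=1$, the range of $\beta$ cannot be extended beyond 1, even at $t=1$. Indeed, let $\phi$ be the indicator of $\{|x-m|^2>2cP\log N\}$. With probability tending to one, no particle lies in this set, whereas $(\pi_1,\phi)=N^{-c+o(1)}$.*

**Example 5.2** (Unstable scalar model). *Take $a(x)=Ax$ and $h(x)=x$, with $AR/(Q+R)>1$. The bootstrap and optimal importance distributions have gains $K=0$ and $K=Q/(Q+R)$. In both cases $\varrho=(1-K)A>1$.*

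*The minimum error $I_t=\min_i(x_t^i-X_t)$ satisfies $I_t\ge\varrho I_{t-1}-U_t$, where the $U_t\ge0$ are independent, identically distributed and integrable. With positive probability $I_1>1+\sum_{k\ge2}\varrho^{1-k}U_k$, and then $I_t\ge\varrho^{t-1}$ for all $t$. So, for every $N$, both filters diverge with positive probability. Under H0, the choice $q=\mathcal N(y_t,c)$ satisfies (8) for small $c$.*

The results have limits. The rate in Theorem 3.1 is slower than the Monte Carlo rate, and we do not compute $c_0$. The quadratic sensor of [5, Example 4.2] is not Lipschitz and is not covered. The model in Theorem 4.1 is built for the proof, and the failure is established only for very large $N$ and $T$. That theorem also uses the uniformity of $C_\rho$ in time and data. Neither theorem contradicts the short-horizon experiments of [5].

## 6. CONCLUSION

We have shown that the conditions on the weights used in fixed-time convergence theory do not identify the importance distributions that work over unlimited time. For Lipschitz models with nondegenerate Gaussian noises, a sub-Gaussian initial state and a contracting observer, a sufficiently narrow Gaussian importance distribution gives time-uniform $L^p$ convergence of the unmodified filter. Its weights have infinite variance. For each $r>1$, the same class contains a model in which time-uniform convergence is impossible with uniformly bounded $r$th weight moments, and in particular with uniformly bounded weights.
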